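# Learning Strongly Faithful Bounded-Degree Causal Graphs Reduces to Learning Their Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nonparametric versions of PC and GES require the fitted models to be accurate on every conditioning set that the search visits. A model class that represents the causal mechanisms well need not represent their marginals or inverses. We show that accuracy on the true parent sets is enough. Suppose that the causal DAG has bounded degree, that there are no hidden variables, and that restricted strong faithfulness holds in total variation. For each candidate parent set we are given a conditional model that can be sampled and whose bounded log-density can be evaluated. If the models of the true mechanisms have sufficiently small inverse-polynomial error, we recover the Markov equivalence class with polynomially many samples and operations, however wrong the other models are. Nodes may have any dimension, and no smoothness is assumed. The algorithm resamples parts of the data from the models and checks whether any local score changes. If one-way functions exist, it succeeds on a three-node network where the reframed GES, with any polynomial-time dependence measure that recognizes independent uniform variables, returns the empty graph.

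## 1 Introduction

Many scientific questions concern the causal structure of a system that can be observed but not manipulated. Under the Markov and faithfulness assumptions, the observational distribution determines the causal directed acyclic graph (DAG) up to its Markov equivalence class (MEC) [Spirtes et al., 2000]. When the variables are high-dimensional and their relations nonlinear, one would like to learn this class with flexible models such as neural networks.

There are two standard routes. Constraint-based methods such as PC decide a sequence of conditional independence statements. Score-based methods optimize a measure of fit, either exactly or by a local procedure such as Greedy Equivalence Search (GES) [Chickering, 2002]. Shen et al. [2022] joined the two. They showed that GES can be driven by any consistent measure of conditional dependence, and they built such a measure from neural networks.

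Their guarantee rests on a demanding condition (their C4). The regression networks must represent the conditional expectation of every test function, for every conditioning set. Analyses of PC and of the standard GES need similar conditions. Knowledge of a causal system, however, usually concerns the conditional law of each variable given its direct causes. Other conditionals arise from these mechanisms by integration and inversion, and they can be intractable even when every mechanism is a small network. Exhaustive likelihood search avoids the difficulty, but its known implementations take exponential time.

In this paper, we ask whether the graph can be found efficiently when only the mechanisms can be learned. We answer yes for strongly faithful DAGs of bounded degree. The obstacle is that we do not know which fitted models to trust. We overcome it by using all of their log-likelihoods as test functions. The logarithm of the joint density is approximately a sum of some of these functions, and this lets them detect any sizable error in a proposed conditional law for the bottom part of the graph. A dynamic program then builds such bottom parts, working upward from the sinks.

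Our contributions are the following.

- We reduce learning the MEC to conditional density estimation on the true parent sets (Theorem 3). The reduction is polynomial for each fixed degree. It assumes restricted strong faithfulness, and models that can be sampled and have bounded, computable log-densities.
- Under these assumptions we obtain a finite-sample guarantee for neural mechanisms, given approximate empirical risk minimization. For logistic mechanisms on arbitrary known features, the whole procedure, including training, takes polynomial time (Corollaries 4 and 5).
- Assuming one-way functions, we show that efficient dependence measures can fail in this setting, and that samplers without densities do not suffice. We also show that, for each fixed degree of at least two, the number of models we fit is optimal up to a constant among black-box methods (Propositions 6–8).

## 2 Background and Related Work

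### 2.1 Preliminaries and Notations

Let $V=\{1,\dots,d\}$. Each variable $X_j$ takes values in a standard Borel space with a reference probability measure $\mu_j$, and $P$ is their joint law. The unknown DAG $G$ has parent sets $\mathrm{Pa}_j$. Every node has at most $\Delta$ neighbors, where $1\le\Delta<d$ is known. A node counts as its own descendant.

A triple $u-w-v$ is *unshielded* if $u$ and $v$ are nonadjacent, and $w$ is a *collider* on it if $u\to w\leftarrow v$. We use three standard facts.

- Two DAGs are Markov equivalent exactly when they have the same skeleton and unshielded colliders [Verma and Pearl, 1990].
- These data determine the completed partially directed acyclic graph (CPDAG) of the class in polynomial time [Meek, 1995].
- The members of the class are obtained by orienting each undirected component of the CPDAG, independently, without cycles or unshielded colliders [Andersson et al., 1997].

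We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and measure conditional dependence by
$$\mathrm{dep}_P(u,v\mid S)=\mathrm{TV}\big(P_{u,v,S},\;P_{u,S}\otimes P_{v\mid S}\big).$$
This quantity is symmetric in $u$ and $v$, and it vanishes exactly when $X_u\perp\!\!\!\perp X_v\mid X_S$. It appears in our assumptions, but we never estimate it.

A *family* is a pair $(j,S)$ with $S\subseteq V\setminus\{j\}$ and $|S|\le\Delta$. There are at most $d^{\Delta+1}$ families. Each has a *model* $q_{j,S}(x_j\mid x_S)$, which is a conditional density with respect to $\mu_j$. Put $\ell_{j,S}=\log q_{j,S}$. For a DAG $K$ of in-degree at most $\Delta$, let $Q_K$ be the law whose density $q_K$ is the product of the models of its families. The models are trained beforehand. The search uses an independent i.i.d. sample $x^{(1)},\dots,x^{(n)}$ from $P$.

### 2.2 Related Work on Causal Discovery

On sparse faithful graphs, polynomially many queries suffice when the answers are reliable. This holds for PC [Kalisch and Bühlmann, 2007], selective GES [Chickering and Meek, 2015], and recursive elimination [Mokhtarian et al., 2021]. These algorithms query conditionals that are not causal mechanisms. We borrow PC's use of separating sets. Harviainen et al. [2026] allow a bounded number of wrong independence answers, whereas we allow all but $d$ of the models to be wrong.

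Optimizing an arbitrary decomposable score is polynomial when each node has at most one parent [Edmonds, 1967]. In general it is NP-hard, even when the candidate edges form a graph of bounded degree [Ordyniak and Szeider, 2013]. Exact dynamic programming takes time exponential in $d$ [Silander and Myllymäki, 2006].

Another line of work obtains polynomial algorithms from conditions that reveal a causal order, such as equal residual variances [Gao et al., 2020] or entropy inequalities [Gao and Aragam, 2021]. We impose no such condition. To our knowledge, no earlier polynomial-time guarantee covers general mechanisms when the models are accurate only on the true parent sets.

### 2.3 Related Work on Conditional Independence

Without restrictions, conditional independence cannot be tested with uniform error control and nontrivial power [Shah and Peters, 2020]. Boeken et al. [2026] and Sutherland [2026] study the limits of pointwise testing, and He et al. [2025] trace practical failures to errors in the fitted regressions. The idea that dependence can be invisible to an efficient observer is standard in cryptography; see also Xu et al. [2020].

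Our statistic has two sources. Resampling a variable from a conditional model underlies the conditional randomization test [Candès et al., 2018]. Domke [2021] observed that unknown marginals cancel in the symmetrized Kullback–Leibler divergence between a joint law and its resampled version. His diagnostic needs the joint density to be known. We apply the same cancellation when its factors are hidden in a list of mostly wrong models.

## 3 Searching over Fragments

### 3.1 Fragments

A natural strategy is to find a node whose model gives its conditional law given all other nodes, remove it, and repeat. This can get stuck. In $a\to c\leftarrow b$, the model of $a$ given $(b,c)$ may happen to be exact. After removing $a$ we would need $c$ given $b$, or $b$ given $c$, and neither is a mechanism. We therefore keep several partial explanations at once.

**Definition 1 (Fragment).** A *fragment* is a set of families $F=\{(v,S_v):v\in D\}$, one for each node of a nonempty *domain* $D\subseteq V$, such that the graph on $V$ with edges $u\to v$ for $u\in S_v$ is acyclic.

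- $F$ is *rooted at* $(j,S)$ if $(j,S)\in F$ and $S\cap D=\emptyset$.
- $F$ *separates $v$ from $u$ by $S_v$* if $v\in D$, $u\notin S_v$, and $u$ is not a descendant of $v$ in $F$.

A fragment proposes a conditional law for $X_D$ given the remaining variables. A DAG of in-degree at most $\Delta$ is a fragment with domain $V$.

We order fragments as follows. A fragment with a smaller domain is *preferred*. For equal sizes, we prefer the larger log-likelihood
$$L(F)=\sum_{i=1}^n\sum_{(v,S)\in F}\ell_{v,S}(x^{(i)}).$$
To break remaining ties, give the families distinct powers of two as weights and prefer the smaller total. This is a strict total order, and all three criteria are additive over families.

Let $G^*$ be the most preferred DAG in the MEC of $G$, with parent sets $\mathrm{Pa}^*_j$. Let $F_j^*$ consist of the families in $G^*$ of all descendants of $j$ in $G^*$.

**Definition 2 (Reliable rule).** A rule that passes or rejects each fragment is *reliable* if it has two properties.

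1. Whenever a passing fragment separates $v$ from $u$ by $S$, the nodes $u$ and $v$ are nonadjacent in $G$. Moreover, each common neighbor $w$ in $G$ belongs to $S$ exactly when it is not a collider on $u-w-v$.
2. Each of $F_1^*,\dots,F_d^*$ passes.

This plays the role of the independence-tracking criterion of Shen et al. [2022]. The difference is that only $d$ particular fragments are required to pass.

### 3.2 The Search Algorithm

The algorithm maintains an undirected graph $H$ and a table that holds at most one fragment for each family.

> **Algorithm 1: Fragment search**
>
> 1. Let $H$ be the complete undirected graph on $V$.
> 2. Start a new *phase* by emptying the table.
> 3. Perform $d$ *rounds*. At the start of each, let $\mathcal E$ be the set of fragments stored under families $(c,T)$ for which $c$ has at most $\Delta$ neighbors in $H$. For each family $(j,S)$ with $S$ among the $H$-neighbors of $j$, and each choice of at most $\Delta$ members of $\mathcal E$:
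>    - (a) Let $F$ be the union of $\{(j,S)\}$ and the chosen members. Skip $F$ unless it is a fragment, is rooted at $(j,S)$, and passes.
>    - (b) If $F$ separates some pair that is adjacent in $H$, delete that edge, record the separating set, and go to step 2.
>    - (c) Otherwise store $F$ under $(j,S)$ if that slot is empty or $F$ is preferred to its occupant.
> 4. Orient each unshielded triple $u-w-v$ of $H$ as a collider if $w$ is outside the set recorded for $u,v$. Complete the result to a CPDAG.
> 5. For each undirected component $C$, including single nodes, restrict every stored fragment to the families of nodes in $C$. Keep the restrictions that give all nodes of $C$ their parent sets in some member of the class, and choose the most preferred. Return the CPDAG and the union $\hat G$ of these choices.

**Theorem 1.** *If $G$ has degree at most $\Delta$ and the rule is reliable, Algorithm 1 returns the CPDAG of $G$, and $\hat G=G^*$. With any rule, it examines at most $2^{\Delta(\Delta+1)}d^{2\Delta+4}$ candidates.*

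All proofs are in Appendix A. The main point is that one table entry per family is enough. Once $H$ is correct around the descendants of $j$, no passing fragment can displace $F^*_j$. The entries for different children of a node then agree where they overlap, so they can be merged.

## 4 A Resampling Discrepancy Measure

We now construct a reliable rule. Given a fragment $F$ and a point $x$, keep $x_{V\setminus D}$ and redraw the coordinates in $D$ from the models in $F$, in a topological order. For a law $R$, let $R^F$ be the law of the result when $x\sim R$. Define
$$T(F)=\max_{(j,S)}\big|\,\mathbb E_{P}\,\ell_{j,S}-\mathbb E_{P^F}\,\ell_{j,S}\,\big|.$$
The maximum runs over all families, including those outside $F$. Thus $T(F)$ is the largest change that resampling causes in any local score.

**Theorem 2.** *Suppose $|\ell_{j,S}|\le B$ for all families, and let $\alpha=\mathrm{TV}(P,Q_G)$. For every fragment $F$, with $\delta(F)=\mathrm{TV}(P,P^F)$,*
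$$\frac2d\big(\delta(F)-2\alpha\big)_+^2-4B\alpha\;\le\;T(F)\;\le\;2B\,\delta(F).$$

So polynomially many expectations control a total variation distance on the entire sample space. Wrong models do no harm, since they only add test functions.

To estimate $T(F)$, resample each data point $x^{(i)}$ once, independently, to obtain $\tilde x^{(i)}$. Set
$$\hat T_n(F)=\max_{(j,S)}\Big|\frac1n\sum_{i=1}^n\big(\ell_{j,S}(x^{(i)})-\ell_{j,S}(\tilde x^{(i)})\big)\Big|.$$
The fragment passes if $\hat T_n(F)\le\tau$. If it is met again, the decision is reused.

We assume the following conditions.

**C1 (Usable models).** Every model can be evaluated and sampled, and $|\ell_{j,S}|\le B$ for some $B\ge1$.

**C2 (Accurate mechanisms).** $\mathrm{KL}(P\,\|\,Q_G)\le\varepsilon$.

**C3 (Restricted strong faithfulness).** There is a known $\gamma\in(0,1]$ such that, for all $S\subseteq V\setminus\{u,v\}$ with $|S|\le\Delta$, we have $\mathrm{dep}_P(u,v\mid S)\ge\gamma$ in each of these cases:

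- $u$ and $v$ are adjacent in $G$;
- $u-w-v$ is unshielded, $w$ is a collider on it, and $w\in S$;
- $u-w-v$ is unshielded, $w$ is not a collider on it, and $w\notin S$.

C1 restricts only the models, so $P$ need not be smooth or positive. It permits model densities as small as $e^{-B}$ and as large as $e^B$, while our bounds are polynomial in $B$.

C2 involves only $d$ models. If $P$ is Markov to $G$, then
$$\mathrm{KL}(P\,\|\,Q_G)=\sum_j\mathbb E\,\mathrm{KL}\big(P_{j\mid \mathrm{Pa}_j}\,\|\,q_{j,\mathrm{Pa}_j}\big),\tag{1}$$
which is the sum of their excess log losses, approximation error included.

C3 is the total variation form of strong adjacency and orientation faithfulness [Ramsey et al., 2006; Uhler et al., 2013]. Every distribution faithful to $G$ satisfies it for some $\gamma>0$.

**Theorem 3 (Main result).** *Let $G$ have degree at most $\Delta$, let $\beta\in(0,1)$, and put*
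$$\tau=\frac{\gamma^2}{64d},\qquad \eta=\frac{\tau}{16B},\qquad \varepsilon=\frac{\beta\eta^2}{12}.$$
*Assume C1–C3 and*
$$n\ge\frac{4}{\eta^2}\Big((\Delta+1)(d+1)\log(2d)+\log\frac6\beta\Big).$$
*Then, with probability at least $1-\beta$, Algorithm 1 with the rule $\hat T_n\le\tau$ returns the CPDAG of $G$. On the same event, $\hat G$ has the highest likelihood in the MEC and $\mathrm{TV}(P,Q_{\hat G})\le\eta$. The algorithm uses $n\,2^{O(\Delta^2)}d^{O(\Delta)}$ model evaluations, model draws and arithmetic operations.*

The search needs $O(\Delta\,d^3B^2\gamma^{-4}\log(d/\beta))$ samples. The dimension of the nodes enters this bound only through $B$. The theorem also covers identification beyond the MEC: if $\mathrm{TV}(P,Q_K)>\eta$ for every other DAG $K$ in the class, then $\hat G=G$.

## 5 Applications and Limits

### 5.1 Neural and Logistic Mechanisms

In both corollaries, $P$ is Markov to a DAG $G$ of degree at most $\Delta$, C3 holds, and $\varepsilon$ and $n$ are as in Theorem 3.

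**Corollary 4.** *Suppose each family has a class of networks $\{q_\theta:\theta\in[-1,1]^W\}$ satisfying C1, with $\log q_\theta$ being $\Lambda$-Lipschitz in $\theta$ for the maximum norm. For the true families only, suppose that:*

- *the class contains a model with excess log loss at most $\varepsilon/(3d)$;*
- *training minimizes the average empirical log loss to within $\varepsilon/(3d)$.*

*Then*
$$n_0=O\Big(B^2d^2\varepsilon^{-2}\big(W\log(2+\Lambda d/\varepsilon)+\log(d/\beta)\big)\Big)$$
*training samples suffice to recover the CPDAG with probability at least $1-2\beta$.*

The classes need not be closed under conditioning or marginalization. Corollary 4 makes no claim about training time. The next result does.

**Corollary 5.** *Suppose each $X_j$ is a string of at most $m$ bits. Given its parents and its earlier bits, let bit $t$ have log odds*
$$\big\langle w_{j,t},\;\phi_{j,\mathrm{Pa}_j,t}(x_{\mathrm{Pa}_j},x_{j,<t})\big\rangle.$$
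*Here the weights are unknown and have Euclidean norm at most a known $R\ge1$. The feature maps $\phi_{j,S,t}$ are known for all families and take values in the unit ball of $\mathbb R^W$. For fixed $\Delta$, the CPDAG can be recovered with probability at least $1-2\beta$ using time and samples polynomial in $d,m,W,R,1/\gamma,1/\beta$ and the cost of evaluating a feature map.*

The features can be computed by any fixed deep network.

### 5.2 Lower Bounds

The next result shows that Corollary 5 cannot be obtained by supplying the reframed GES with a better efficient measure. A *pair test* is a polynomial-time rule that sees polynomially many observations of two variables and declares them dependent or independent. It may know the feature maps.

**Proposition 6.** *Assume one-way functions exist. There are three-node networks $P_s$ in the class of Corollary 5, with $m,R=O(s)$ and polynomial-time features, that have graph $1\to3\leftarrow2$ and satisfy C3 with $\gamma=1/2$ for large $s$. For every pair test and every pair, the probability of declaring dependence differs by $o(1)$ between $P_s$ and the uniform distribution.*

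Consider any pair test whose false positive rate on the uniform distribution tends to zero. On $P_s$, with probability tending to one, PC deletes every edge and the reframed GES inserts none. The same holds for the standard GES when its comparison of local scores is such a test. Algorithm 1 recovers the collider in polynomial time.

**Proposition 7.** *Assume one-way functions exist. If C1 provides samplers but no density evaluation, no algorithm with time and sample size polynomial in $d$, $B$ and the bit length of the nodes recovers the MEC with probability $2/3$ under the remaining conditions. This holds already for $d=2$ and $\gamma=1/2$.*

**Proposition 8.** *Let $\Delta\ge2$ and $N_0=d\binom{d-1}{\Delta}$. Consider an algorithm that uses $n$ samples and accesses at most $r$ of the models, as oracles. For each $m\ge\Delta^2$ there is an instance with $m$-bit nodes, satisfying C1–C3 with $B=m$, $\varepsilon=2^{1-m}$ and $\gamma=1/2$, on which it finds the MEC with probability at most $(r+1)/N_0+\Delta n^22^{-m}$.*

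For fixed $\Delta$, a black-box reduction with polynomial sample size must therefore consult $\Omega(d^{\Delta+1})$ models. This matches the number we use.

## 6 Conclusion

For bounded-degree DAGs without hidden variables, under restricted strong faithfulness, accurate likelihood models of the mechanisms suffice to learn the MEC in polynomial time. This remains true when individual conditional independence statements cannot be decided efficiently.

The result is theoretical. We have not run experiments or optimized the polynomial exponents, and the threshold requires a lower bound on $\gamma$. Two questions remain open: whether a bound on the in-degree alone suffices, and whether the local scores alone suffice, without resampling.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We begin with an observation about a fragment $F$ with domain $D$.

> $(*)$ If two nodes are nonadjacent in $F$ and at least one lies in $D$, then $F$ separates one from the other.

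Indeed, a node outside $D$ has no parents in $F$, so it is a descendant of no other node. If both lie in $D$, the later one in a topological order is separated from the earlier one. With property 1 of Definition 2, $(*)$ shows that a passing fragment contains, in some direction, every edge of $G$ that meets its domain.

Property 1 also shows that $H$ always contains the skeleton of $G$. Call the other edges of $H$ *spurious*. Call $j$ *settled* if no descendant of $j$ in $G^*$ meets a spurious edge.

**Lemma 9.** *Let $j$ be settled. Let $F\ne F_j^*$ be a passing fragment, rooted at $(j,\mathrm{Pa}_j^*)$, whose edges all lie in $H$. Then $F_j^*$ is preferred to $F$.*

*Proof.* Let $D$ be the domain of $F$, and let $D^*$ be the set of descendants of $j$ in $G^*$.

*Step 1: $D\supseteq D^*$.* Otherwise, take a shortest directed path $j=v_0\to\dots\to v_r$ in $G^*$ that ends outside $D$. Then $v_0,\dots,v_{r-1}\in D$, so consecutive nodes of the path are adjacent in $F$.

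In $F$ the first edge is $v_0\to v_1$, because $v_1\notin\mathrm{Pa}^*_j$. The last edge is $v_{r-1}\leftarrow v_r$, because $v_r\notin D$. Hence $r\ge2$, and $F$ contains $v_{i-1}\to v_i\leftarrow v_{i+1}$ for some $i$.

The nodes $v_{i-1}$ and $v_{i+1}$ are nonadjacent in $G^*$, since an edge between them would create a cycle or shorten the path. As $j$ is settled, they are nonadjacent in $H$, and so in $F$. By $(*)$, $F$ separates them by the parent set of one of them. That set does not contain their common child $v_i$. By property 1, $v_i$ is a collider on this triple in $G$, and hence in $G^*$. This contradicts the path being directed.

If $D\ne D^*$, then $F^*_j$ has the smaller domain and we are done. So suppose $D=D^*$.

*Step 2: $K=(G^*\setminus F_j^*)\cup F$ is Markov equivalent to $G^*$.* In both graphs, no node outside $D$ has a parent in $D$. So $K$ is acyclic, and its edges that meet $D$ are exactly those of $F$. These edges lie in $H$ and are not spurious, and they include every edge of $G$ that meets $D$. Thus $K$ and $G^*$ have the same skeleton.

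Take an unshielded triple $u-w-v$. Suppose first that $u,v\notin D$. If $w\notin D$, the triple is unchanged. If $w\in D$, it is a collider in both graphs.

In the remaining case, $(*)$ applies, and we may assume that $F$ separates $v$ from $u$ by $S_v$. If $w\in S_v$, then $w$ is not a collider in $K$. If $w\notin S_v$, then $F$ contains $v\to w$. It cannot contain $w\to u$, since $u$ is not a descendant of $v$, so $w$ is a collider in $K$. By property 1, both conclusions agree with $G$ and hence with $G^*$.

*Step 3.* The DAG $K$ lies in the MEC and differs from $G^*$, so $G^*$ is preferred to $K$. By additivity, $F_j^*$ is preferred to $F$. ∎

Every phase except the last deletes an edge, so there is a last phase. Throughout it, $H$ is fixed and every candidate uses only edges of $H$. Let $h(j)\le d$ be the number of nodes on a longest directed path from $j$ in $G^*$.

**Claim.** *If all children of $j$ in $G^*$ are settled, then $F_j^*$ is formed and passes in round $h(j)$ of the last phase. If $j$ is itself settled, $F_j^*$ occupies the slot $(j,\mathrm{Pa}^*_j)$ from the end of that round on.*

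We use induction on $h(j)$. The node $j$ has at most $\Delta$ children. Each child $c$ is settled, so it has at most $\Delta$ neighbors in $H$. Also $h(c)<h(j)$, so by induction $F^*_c\in\mathcal E$ in round $h(j)$. The members of $\mathrm{Pa}^*_j$ are $H$-neighbors of $j$, and
$$F_j^*=\{(j,\mathrm{Pa}_j^*)\}\cup\bigcup_{c\text{ child of }j}F^*_c.$$
This fragment is therefore formed. It is rooted at $(j,\mathrm{Pa}^*_j)$, and it passes by property 2. If $j$ is settled, Lemma 9 shows that it takes the slot and is never displaced. This proves the claim.

Suppose that a spurious edge remains. Among all nodes that meet one, let $j$ be the last in a topological order of $G^*$, and let $u-j$ be spurious. All children of $j$ are settled, so $F_j^*$ is formed and passes. The node $u$ precedes $j$ and is not its parent, so $F^*_j$ separates $j$ from $u$. Step 3(b) would then delete an edge, which is impossible in the last phase.

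Hence $H$ is the skeleton of $G$. By property 1, step 4 finds exactly the unshielded colliders of $G$, and so it returns the correct CPDAG.

Every node is now settled, so every $F_j^*$ is in the table. Let $C$ be an undirected component. The graph $G^*[C]$ has a single source $r$, because a shortest path in $C$ between two sources would contain an unshielded collider. Thus all of $C$ descends from $r$, and the restriction of $F_r^*$ to $C$ equals that of $G^*$. Components can be oriented independently and the order is additive, so this restriction is the most preferred admissible one. Hence $\hat G=G^*$.

Finally, there are at most $d^2$ phases, $d$ rounds per phase, and $d^{\Delta+1}$ families. Since $|\mathcal E|\le2^\Delta d$, each family is combined with at most $(2^{\Delta+1}d)^\Delta$ choices. Multiplying gives the stated count. ∎

### A.2 Proof of Theorem 2

For any laws $R,R'$ and any family,
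$$|\mathbb E_R\ell_{j,S}-\mathbb E_{R'}\ell_{j,S}|\le2B\,\mathrm{TV}(R,R').\tag{2}$$
This gives the upper bound.

For the lower bound, write $Q=Q_G$. Let $T_Q$ and $\delta_Q$ be defined as $T(F)$ and $\delta(F)$, with $Q$ in place of $P$. If $\bar q$ is the marginal density of $X_{V\setminus D}$ under $Q$, then
$$\log\frac{dQ}{dQ^F}=\sum_{j\in V}\ell_{j,\mathrm{Pa}_j}-\sum_{(v,S)\in F}\ell_{v,S}-\log\bar q(x_{V\setminus D}).$$
All terms are bounded, since the $\mu_j$ are probability measures. The last term has the same expectation under $Q$ and $Q^F$, because resampling leaves $x_{V\setminus D}$ unchanged. This is the cancellation used by Domke [2021]. Subtracting the two expectations gives
$$\mathrm{KL}(Q\|Q^F)+\mathrm{KL}(Q^F\|Q)=(\mathbb E_Q-\mathbb E_{Q^F})\Big[\sum_j\ell_{j,\mathrm{Pa}_j}-\sum_{(v,S)\in F}\ell_{v,S}\Big]\le2d\,T_Q.$$
By Pinsker's inequality, the left side is at least $4\delta_Q^2$. Hence $T_Q\ge2\delta_Q^2/d$.

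Resampling is a Markov kernel, so $\mathrm{TV}(P^F,Q^F)\le\alpha$. It follows that $\delta_Q\ge\delta(F)-2\alpha$, and (2) gives $T(F)\ge T_Q-4B\alpha$. ∎

### A.3 Proof of Theorem 3

**Lemma 10.** *For any laws $P$ and $R$,*
$$|\mathrm{dep}_P(u,v\mid S)-\mathrm{dep}_R(u,v\mid S)|\le4\,\mathrm{TV}(P,R).$$

*Proof.* Put $t=\mathrm{TV}(P,R)$ and $k=R_{v\mid S}$. Passing through $R_{u,v,S}$ and $R_{u,S}\otimes k$ gives
$$\mathrm{TV}(P_{u,v,S},\,P_{u,S}\otimes k)\le2t+\mathrm{dep}_R(u,v\mid S).$$
Passing through $R_{v,S}=R_S\otimes k$ gives
$$\mathrm{TV}(P_{u,S}\otimes k,\,P_{u,S}\otimes P_{v\mid S})=\mathrm{TV}(P_S\otimes k,\,P_{v,S})\le2t.$$
Add the two bounds, and then exchange $P$ and $R$. ∎

There are at most $(2d^\Delta)^d$ fragments. The number of pairs consisting of a fragment and a family is therefore at most $M=(2d)^{(\Delta+1)(d+1)}$. The condition on $n$ gives $Me^{-n\eta^2/4}\le\beta/6$ and $n\eta^2\ge4$.

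*Step 1: all discrepancies are estimated well.* For the analysis, draw the resampled points for every fragment in advance. For a fixed fragment and family, the summands in $\hat T_n$ are i.i.d. and lie in $[-2B,2B]$. By Hoeffding's inequality, their average deviates from its mean by more than $\tau/2$ with probability at most $2e^{-n\tau^2/(32B^2)}=2e^{-8n\eta^2}$. So, except with probability $\beta/3$,
$$|\hat T_n(F)-T(F)|\le\tau/2\quad\text{for every fragment }F.\tag{3}$$
This covers fragments chosen adaptively.

*Step 2: $G^*$ fits $P$.* We use the standard likelihood ratio argument. By C2, $P$ has a density $p$. Let $K$ be a DAG of in-degree at most $\Delta$ with $\mathrm{TV}(P,Q_K)>\eta$. Then $\int\sqrt{pq_K}\le\sqrt{1-\eta^2}\le e^{-\eta^2/2}$. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\Big[\sum_i\log\frac{q_K}{p}(x^{(i)})\ge-\frac{n\eta^2}2\Big]\le e^{-n\eta^2/4}.$$
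The union of these events over all such $K$ has probability at most $\beta/6$.

Now let $Y=\sum_i\log(p/q_G)(x^{(i)})$. We have $\mathbb EY\le n\varepsilon$ and $\mathbb Ee^{-Y}\le1$. The variable $Y+e^{-Y}-1$ is thus nonnegative with mean at most $n\varepsilon$. Hence
$$\Pr[Y\ge n\eta^2/2]\le\frac{n\varepsilon}{n\eta^2/2-1}\le\frac{4\varepsilon}{\eta^2}=\frac\beta3.$$
Outside these events, every such $K$ has $L(K)<L(G)$. Since $L(G^*)\ge L(G)$, we obtain
$$\mathrm{TV}(P,Q_{G^*})\le\eta.\tag{4}$$

*Step 3: the rule is reliable.* Assume (3) and (4), which hold together with probability at least $1-\beta$. Pinsker's inequality gives $\alpha\le\sqrt{\varepsilon/2}\le\eta\le\gamma/16$.

If $\delta(F)\ge\gamma/4$, Theorem 2 yields
$$T(F)\ge\frac2d\Big(\frac\gamma8\Big)^2-4B\eta=2\tau-\frac\tau4,$$
and by (3) the fragment is rejected. So every passing fragment has $\delta(F)<\gamma/4$.

Suppose that a passing fragment separates $v$ from $u$ by $S$. Under $P^F$, the conditional law of $X_v$ given its nondescendants in $F$ is $q_{v,S}$, so $\mathrm{dep}_{P^F}(u,v\mid S)=0$. Lemma 10 gives $\mathrm{dep}_P(u,v\mid S)<\gamma$. None of the three cases in C3 can then occur, which is property 1.

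For property 2, take $F=F_j^*$. Its domain is closed under taking descendants in $G^*$, so resampling leaves $Q_{G^*}$ unchanged. By (4),
$$\delta(F)\le\mathrm{TV}(P,Q_{G^*})+\mathrm{TV}\big((Q_{G^*})^F,P^F\big)\le2\eta.$$
Hence $T(F)\le4B\eta=\tau/4$, and by (3) the fragment passes.

Theorem 1 and (4) now give the statistical claims. Each test takes $O(nd^{\Delta+1})$ evaluations, draws and arithmetic operations, which gives the running time. ∎

### A.4 Proofs of Corollaries 4 and 5

*Corollary 4.* Cover $[-1,1]^W$ by at most $(1+24\Lambda d/\varepsilon)^W$ balls of radius $\varepsilon/(24\Lambda d)$. Apply Hoeffding's inequality at their centers, for the $d$ true families. With the stated $n_0$, the empirical and expected losses differ by at most $\varepsilon/(12d)$ at all centers, with probability at least $1-\beta$. By the Lipschitz property they differ by at most $\varepsilon/(6d)$ everywhere.

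The model trained on a true family therefore has excess loss at most
$$\frac{\varepsilon}{3d}+\frac{\varepsilon}{3d}+2\cdot\frac{\varepsilon}{6d}=\frac\varepsilon d.$$
By (1), C2 holds, and Theorem 3 applies. ∎

*Corollary 5.* Use uniform reference measures, and fit the logistic model to every family with weights of norm at most $R$. The logistic function $\sigma$ satisfies $|\log(2\sigma(z))|\le|z|$, so C1 holds with $B=mR$.

The loss of each bit is convex and $1$-Lipschitz in its weights. For such a loss on a ball of radius $R$, averaged projected stochastic gradient descent has expected excess risk at most $R/\sqrt{n_0}$ after $n_0$ steps [Shalev-Shwartz and Ben-David, 2014, Chapter 14]. By (1) and the chain rule over bits,
$$\mathbb E\,\mathrm{KL}(P\|Q_G)\le dmR/\sqrt{n_0}.$$
For $n_0\ge(dmR/(\beta\varepsilon))^2$, Markov's inequality gives C2 with probability at least $1-\beta$. Theorem 3 applies. ∎

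### A.5 Proofs of Propositions 6 and 7

If one-way functions exist, there is a polynomial-time map $g:\{0,1\}^s\to\{0,1\}^{2s}$ with the following property [Håstad et al., 1999]. Polynomially many of its outputs, on independent uniform seeds, cannot be distinguished from uniform strings in polynomial time with non-negligible advantage. In particular, two independent outputs coincide with probability $o(1)$.

*Proposition 6.* Let $X_1=(U_1,Y_1)$ and $X_2=(U_2,Y_2)$ be independent and uniform on $\{0,1\}^s\times\{0,1\}^{2s}$. Let
$$X_3=(Z_1,Z_2)=\big(Y_1\oplus g(U_2),\;Y_2\oplus g(U_1)\big).$$
Define $P_s$ by flipping each bit of $X_3$ independently with probability $\sigma(-s)$. This is a model of the form in Corollary 5. The feature of each bit of $X_3$ is its unflipped value, coded as $\pm1$, and the weight is $s$. All other features are zero.

The flips change the law by at most $4se^{-s}$ in total variation. By Lemma 10, and because a pair test sees only polynomially many samples, it suffices to treat the unflipped law.

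Each event below has probability one under that law. The last column bounds its probability under the conditional product in the definition of $\mathrm{dep}$.

| Dependence | Event | Probability under the conditional product |
|---|---|---|
| $(1,3\mid\emptyset)$ | $Y_1\oplus Z_1\in\mathrm{range}(g)$ | at most $2^{-s}$ |
| $(1,3\mid 2)$ | $Y_1\oplus Z_1=g(U_2)$ | $2^{-2s}$ |
| $(1,2\mid 3)$ | $Y_1\oplus Z_1=g(U_2)$ | $o(1)$ |

In the first two rows, $Y_1$ is uniform and independent of the other variables in the event. In the third, $U_2$ is independent of $X_3$, so the conditional product redraws it uniformly. The event then requires two independent outputs of $g$ to coincide. The remaining cases of C3 follow by symmetry.

The pair $(X_1,X_2)$ is uniform. In the pair $(X_1,X_3)$, the string $Z_2$ is uniform and independent of $(U_1,Y_1,U_2)$. This pair can thus be generated from $g(U_2)$ and independent uniform bits, and it becomes uniform when $g(U_2)$ is replaced by a uniform string. A pair test whose advantage does not vanish would therefore break $g$. The pair $(X_2,X_3)$ is symmetric. ∎

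*Proposition 7.* Let $X_1$ be uniform on $\{0,1\}^{2s}$. In the first instance, $X_2$ is uniform and independent of $X_1$. In the second, $X_2=X_1\oplus g(U)$ for a fresh uniform seed $U$.

Use the same models in both instances. All are uniform except $q_{2,\{1\}}$, which follows the second mechanism with probability $1-2^{-s}$ and is uniform otherwise. These models can be sampled efficiently, and their log-densities are bounded by $B=2s$.

For the first instance, with the empty graph, C2 holds with zero error and C3 is vacuous. For the second, with the graph $1\to2$, C2 holds with error $2^{1-s}$. The event $X_1\oplus X_2\in\mathrm{range}(g)$ shows that $\mathrm{dep}(1,2\mid\emptyset)\ge1-2^{-s}$. The two MECs differ, so an algorithm that succeeds on both with probability $2/3$ would break $g$. ∎

### A.6 Proof of Proposition 8

Choose $(j,S)$ uniformly among the $N_0$ families with $|S|=\Delta$. Let $G$ have the edges $u\to j$ for $u\in S$ and no others. Since $\Delta\ge2$, different choices give different MECs.

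All nodes other than $j$ are independent and uniform on $\{0,1\}^m$. For each $u\in S$, choose an independent uniform permutation $\pi_u$ of $\{0,1\}^m$, and let $(b_{uv})_{v\in S}$ be the first $\Delta$ bits of $\pi_u(X_u)$. The string $X_j$ lists the bits $b_{uu}$ for $u\in S$ and $b_{uv}\oplus b_{vu}$ for $u<v$ in $S$. It is padded with fresh uniform bits.

All models are uniform except $q_{j,S}$, which follows the true mechanism with probability $1-2^{-m}$ and is uniform otherwise. Thus C1 and C2 hold.

For C3, fix the permutations. The bit $b_{uu}$ is uniform given any set of nodes that excludes $u$ and $j$. So the identity that copies it into $X_j$ has probability $1/2$ under the conditional product. Likewise, $b_{uv}$ is uniform given any set that excludes $u$ and $v$, even one containing $j$. So the parity identity for $u,v$ has probability $1/2$ under the conditional product. Both identities have probability one under $P$, and C3 holds with $\gamma=1/2$.

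Now average over the permutations. Except with probability $\Delta n^22^{-m-1}$, the $n$ observed values of each $X_u$, $u\in S$, are distinct. Their images are then uniform samples without replacement, which are jointly within $\Delta n^22^{-m-1}$ of independent uniform strings in total variation. Given $(j,S)$, the whole sample is therefore within $\Delta n^22^{-m}$ of a uniform sample.

Consider a reference run of the algorithm on uniform data, with every model uniform. It is independent of $(j,S)$. So the probability that $(j,S)$ is among the first $r$ models it accesses, or that it outputs the MEC of $G$, is at most $(r+1)/N_0$. When the two samples are coupled to agree, the real run coincides with the reference run until it accesses $(j,S)$. This bounds the average success probability as claimed, and some instance does no better than the average. ∎
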